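\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{as}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{MR-GAN Revisited: Generalization and Equilibrium from One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard generalization and equilibrium theorems for generative adversarial networks (GANs) are proved with Hoeffding's inequality, nets on the parameter space and, for equilibrium, the minimax theorem. Li et al.\ follow this route for manifold regularized GANs (MR-GANs). In this paper, we replace all three tools by a single step: integrating a product of mean one over a ball of parameters. This gives a short proof from first principles of the MR-GAN generalization theorem, uniformly over discriminators, with explicit constants and a slightly better bound. The same step proves the equilibrium theorem when the regularizer is evaluated as in its original proof. For the objective as printed, that theorem needs an extra error term, which we find and show to be sharp. The stability theorem is false as stated, and we record a corrected version.
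\end{abstract}

\section{Introduction}
A GAN \cite{goodfellow} fits a distribution by letting a generator play against a discriminator. A theory of this game has to answer three questions: $a)$ \textit{generalization}: does a finite sample determine the payoff against every discriminator, $b)$ \textit{equilibrium}: can a small mixture of generators make random guessing nearly optimal, and $c)$ \textit{stability}: do gradient updates converge locally?

Li, Kailkhura, Anirudh, Zhou, Liang and Varshney \cite{mrgan} added a geometric penalty to the payoff and stated a theorem on each question (Theorems 2, 3 and 4 there). They do not single one out. We take the generalization theorem as the main one, since it heads their list and is what connects the population analysis to finite samples. We also treat the other two.

The difficulty in both $a)$ and $b)$ is to control infinitely many discriminators at once. We attach to each parameter a positive product with one factor per sample and with mean one. If the sample misjudges one discriminator, this product is exponentially large on a whole ball of parameters. That can happen only rarely, because the expected integral of the product is just a volume.

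\subsection{Related Work}
The closest work is that of Arora et al.\ \cite{arora}, whose Theorems 3.1 and 4.2 are the unregularized statements. Their generalization proof bounds the size of a net, applies a concentration inequality at each net point, takes a union bound and passes back to the full class. Their equilibrium proof invokes the minimax theorem, computes the value of the game with an infinite mixture, and samples from an optimal strategy with the help of another net. The proofs in \cite{mrgan} and the exposition in \cite{barnett} follow this plan, which is the simplest we know of. Corollary 3.2 of \cite{arora} already notes that an empirical sample fools all discriminators, and our equilibrium proof builds on that observation. The authors of \cite{zhang} treat generalization through Rademacher complexity. The authors of \cite{stackelberg} treat equilibrium through the Shapley--Folkman lemma, under different hypotheses.

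Our ingredients come from elsewhere. Averaging over parameters in place of a union bound is the PAC-Bayes principle \cite{mcallester,vanerven}. Products of mean one, together with $\log(1+a)\ge a-a^2$, are used in betting proofs of concentration \cite{orabona,jang}, and Jang et al.\ \cite{jang} combine them with a prior. Bounding an integral of such products by a small neighborhood of the best parameter is the analysis of Cover's universal portfolio \cite{cover} due to Blum and Kalai \cite{blum}. We also use McShane's extension formula \cite{mcshane} and Hoeffding's averaging over matchings \cite{hoeffding}. What we add is their combination into a direct proof of the GAN theorems. No result of these papers is assumed.

\subsection{Contribution}
\begin{itemize}
\item We prove the generalization theorem of \cite{mrgan} at full strength (Theorem~\ref{gen}). The only probabilistic tools are independence, Fubini's theorem, and the inequalities of Markov and Jensen. The net proof is short only if Hoeffding's inequality and the covering bound are quoted. Ours needs neither.
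\item We derive the equilibrium theorem from the same estimate (Theorem~\ref{eq}), without the minimax theorem, infinite mixtures or Wasserstein distance. With the penalty switched off, our two theorems give Theorems 3.1 and 4.2 of \cite{arora}.
\item We show by examples that the literal forms of the equilibrium and stability theorems of \cite{mrgan} are false, so they cannot be proved as printed. We give the sharp correction of the first and a sufficient condition for the second.
\end{itemize}

\section{Preliminaries}
\subsection{Introduction of GANs}
We keep the notation of \cite{mrgan}. The parameter sets $\U,\V$ are arbitrary nonempty subsets of the unit ball of $\RR^p$. A generator $G_u$, $u\in\U$, maps a Gaussian vector $h$ to a point of $\RR^d$ with law $\D_{G_u}$. A discriminator $D_v$, $v\in\V$, maps $\RR^d$ to $[0,1]$. The data have law $\D_{real}$ with support $\X$. The measuring function $\phi:[0,1]\to\RR$ is concave, and $\phi(a)=a$ gives the Wasserstein objective. Unless stated otherwise, $x\sim\D_{real}$ and $y\sim\D_{G_u}$ are independent.

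\subsection{Manifold Learning}
The data lie on a manifold $\M$, and $\psi$ is an embedding function. The geometry enters only through $g=\nabla_\M\psi$. As in Assumption 1(c) of \cite{mrgan}, $g$ is a vector-valued map defined at both real and generated points, and the regularizer $\|\nabla_\M(\psi(y)-\psi(x))\|^2$ means $\|g(y)-g(x)\|^2$.

\section{Manifold Regularized GAN (MR-GAN)}
\subsection{Objective Function}
For $\lambda\ge0$, the MR-GAN payoff is $F(u,v)=\E\,k_v(x,y)$, where
\begin{equation}\label{kernel}
k_v(x,y)=\phi(D_v(x))+\phi(1-D_v(y))+\lambda\|g(y)-g(x)\|^2 .
\end{equation}
Thus
\begin{equation}\label{payoff}
F(u,v)=\E\,\phi(D_v(x))+\E\,\phi(1-D_v(y))+\lambda R(u),
\end{equation}
with the \emph{independent penalty} $R(u)=\E\|g(y)-g(x)\|^2$.

The equilibrium proof in \cite{mrgan} evaluates the penalty differently. There, a generator chosen to imitate a data point is compared with that same point. To cover this reading, we call $R$ a \emph{matched penalty} if
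\begin{equation}\label{matched}
0\le R(u)\le \E_h\|g(G_u(h))-g(x_0)\|^2\qquad\text{for all }u\in\U,\ x_0\in\X .
\end{equation}
The infimum of the right side over $x_0$ is an example. Theorem~\ref{eq} handles \eqref{payoff} with either kind of penalty.

\subsection{Manifold Regularized Training}
Draw $x_1,\dots,x_n\sim\D_{real}$ and $y_1,\dots,y_{n'}\sim\D_{G_u}$ independently. Replacing both laws by their empirical versions gives
\begin{equation}\label{emp}
\hat F(u,v)=\frac1{nn'}\sum_{i=1}^n\sum_{j=1}^{n'}k_v(x_i,y_j).
\end{equation}
This is the quantity bounded in the proof of Theorem 2 of \cite{mrgan}. That paper also writes $\hat F$ for a graph Laplacian surrogate used in training. Section~\ref{ex:graph} shows that the theorem does not hold for the surrogate.

\section{Theoretical Analysis}
We state the assumptions and results here. Complete proofs are in the supplementary material.

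\subsection{Assumptions}
All constants below are positive.
\begin{as}\label{as1}
The discriminators and the embedding satisfy the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $D_v(x)$ is $L$-Lipschitz in $v$.
\item $D_v(x)$ is $L'$-Lipschitz in $x$.
\item $g$ is $L_\psi$-Lipschitz.
\end{enumerate}
\end{as}
\begin{as}\label{as2}
The terms of the payoff satisfy the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|g\|\le M$.
\item $|\phi|\le\Delta$.
\item $\phi$ is $L_\phi$-Lipschitz.
\end{enumerate}
\end{as}
These are the assumptions of \cite{mrgan}, without its Lipschitz conditions on the generator. Assumption~\ref{as2}(a) is printed there with $\phi$ in place of $\psi$. We state it in the form in which it is used there, namely to bound the regularizer by $4M^2$.

\subsection{Analytical Results}
\textbf{Uniform Deviation.} Both theorems follow from one estimate.

\begin{lem}\label{key}
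Let $z_1,\dots,z_m$ be independent copies of $z$. Let $f_v$, $v\in\V$, be measurable functions with values in a common interval of length $b>0$, and let $f_v(z)$ be $K$-Lipschitz in $v$, with $K>0$. Put
\[
Z=\sup_{v\in\V}\Big(\frac1m\sum_{i=1}^m f_v(z_i)-\E f_v(z)\Big).
\]
If $\epsilon>0$, $s\ge0$ and $m\ge 8b^2\epsilon^{-2}\big(p\log(1+8K/\epsilon)+s\big)$, then
\[
\E\,e^{t(Z-\epsilon)}\le e^{-s},\qquad\text{where } t=\frac{m\epsilon}{4b^2}.
\]
\end{lem}

\noindent\textbf{Generalization.} The main theorem is Lemma~\ref{key} applied to the function \eqref{kernel}.

\begin{thm}\label{gen}
Fix $u\in\U$, $\epsilon>0$ and $0<\delta\le1$. If both samples have size at least $m$, where
\[
m\ge\frac{128(\Delta+\lambda M^2)^2}{\epsilon^2}\Big(p\log\Big(1+\frac{16LL_\phi}{\epsilon}\Big)+\log\frac2\delta\Big),
\]
then with probability at least $1-\delta$ we have $|F(u,v)-\hat F(u,v)|\le\epsilon$ for all $v\in\V$ simultaneously.
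\end{thm}

To recover Theorem 2 of \cite{mrgan}, take $\delta=e^{1-p}$ and $\ell=\log(LL_\phi p/\epsilon)$. As usual in such bounds, $\ell$ is replaced by $1$ if it is smaller than $1$, since otherwise the required sample size could be zero or negative. Then $\log(1+16LL_\phi/\epsilon)\le\log 17+\ell\le4\ell$ and $\log(2/\delta)\le p$. Hence the condition $m\ge Cp\,\ell\,(\Delta+4\lambda M^2)^2/\epsilon^2$ of \cite{mrgan} suffices, with $C=640$.

\medskip
\noindent\textbf{Existence of Equilibrium.} Let $D$ be the constant discriminator $1/2$, so that $F(u,D)=2\phi(1/2)+\lambda R(u)$.

\begin{definition}[\cite{arora}]
For a distribution $\mathcal S$ on $\U$, the pair $(\mathcal S,D)$ is an $\epsilon$-approximate equilibrium with value $V$ if $\E_{u\sim\mathcal S}F(u,v)\le V+\epsilon$ for all $v\in\V$ and $F(u,D)\ge V-\epsilon$ for all $u\in\U$.
\end{definition}

\begin{thm}\label{eq}
Suppose that $\inf_{u\in\U}\E_h\|G_u(h)-x_0\|=0$ for every $x_0\in\X$. For every $\epsilon>0$ and every integer
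\[
T\ge\frac{128\Delta^2p}{\epsilon^2}\log\Big(1+\frac{16LL_\phi}{\epsilon}\Big),
\]
there are $u_1,\dots,u_T\in\U$ whose uniform mixture $\mathcal S$ has the following property.
\begin{enumerate}[label=(\alph*),nosep]
\item For a matched penalty, $(\mathcal S,D)$ is an $\epsilon$-approximate equilibrium with value $2\phi(1/2)$.
\item For the independent penalty, $(\mathcal S,D)$ is an $(\epsilon+\lambda\sigma^2/2)$-approximate equilibrium, where $\sigma^2=\E\|g(x)-\E g(x)\|^2$.
\end{enumerate}
\end{thm}

Part (a) gives the conclusion of Theorem 3 of \cite{mrgan}, where $T=C\Delta^2p\log(LL'L_\phi p/\epsilon)/\epsilon^2$, with $C=512$. Here we use the same convention on logarithms and take $L'\ge1$. The original proof needs this too, since it uses $2LL'L_\phi$ as a Lipschitz constant in $v$. We ask for point masses only on $\X$. Asking for them on all of $\RR^d$ would contradict Assumption 1(a) of \cite{mrgan}, under which any two generators differ by at most $2L$. Section~\ref{ex:eq} shows that the term $\lambda\sigma^2/2$ in part (b) cannot be reduced.

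\medskip
\noindent\textbf{Stable Training.} Theorem 4 of \cite{mrgan} asserts that the flow
\begin{equation}\label{flow}
\dot u=-\nabla_uF,\qquad \dot v=\nabla_vF
\end{equation}
is locally exponentially stable at an equilibrium. (These are the signs used in its proof.) Section~\ref{ex:stab} refutes this. The statement becomes true under a nondegeneracy condition. The argument is the known one of \cite{nagarajan,mescheder}, and we claim no novelty for it.

\begin{prop}\label{stab}
Let $F$ be $C^2$ near an interior stationary point, and let its Hessian there be $\left(\begin{smallmatrix}A&B\\B^\top&-Q\end{smallmatrix}\right)$ with $A,Q\succeq0$. Suppose that $Q\succ0$ and $\ker A\cap\ker B^\top=\{0\}$, or that $A\succ0$ and $\ker Q\cap\ker B=\{0\}$. Then \eqref{flow} is locally exponentially stable at this point.
\end{prop}

\section{Examples}
The following examples mark the limits of the results above. In each, $d=p=1$, $\M=\RR$, $\U=\V=[-1,1]$ and $\phi(a)=a$. We write $\kappa(x)=\max\{-1,\min\{x,1\}\}$. Assumptions~\ref{as1} and~\ref{as2} hold, and the generators are Lipschitz in both parameter and input.

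\subsection{The Independent Penalty}\label{ex:eq}
Let $\D_{real}$ be uniform on $\{-1,1\}$, $G_u\equiv u$, $g=\kappa$, $D_v(x)=(1+v\kappa(x)^2)/2$ and $0<\lambda\le1/2$. The hypothesis of Theorem~\ref{eq} holds, $\sigma^2=1$, and
\[
F(u,v)=1+\tfrac12v(1-u^2)+\lambda(1+u^2).
\]
For every $u$ we have $F(u,1)=1+2\lambda+(\frac12-\lambda)(1-u^2)\ge1+2\lambda$, while $F(0,D)=1+\lambda$. So if $(\mathcal S,D)$ is an $\epsilon$-approximate equilibrium, then $\epsilon\ge\lambda/2=\lambda\sigma^2/2$, however many generators $\mathcal S$ uses.

\subsection{The Gradient Flow}\label{ex:stab}
We adapt the Dirac-GAN of \cite{mescheder}. Let $\D_{real}$ be the point mass at $0$, $G_u\equiv u$ and $D_v(x)=(1+v\kappa(x))/2$. Take $\psi(x)=x$, a choice explicitly allowed in \cite{mrgan}. Then $g$ is constant, both penalties vanish, and $F(u,v)=1-uv/2$ for every $\lambda$. The origin is an equilibrium. But \eqref{flow} reads $\dot u=v/2$, $\dot v=-u/2$, which conserves $u^2+v^2$. If both players ascend, as printed in the main text of \cite{mrgan}, then $u-v$ grows exponentially.

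\subsection{The Graph Surrogate}\label{ex:graph}
The surrogate in \cite{mrgan} replaces the penalty term by
\[
\frac1{m^2}\sum_{i,j=1}^m w_{ij}\|\psi(y_i)-\psi(x_i)-\psi(y_j)+\psi(x_j)\|^2,
\]
with heat kernel weights $w_{ij}$ between neighboring data points. Let $\D_{real}$ be the point mass at $0$, $\psi(x)=x$, $G_u(h)=h+u$ with $h$ standard Gaussian, and $D_v\equiv1/2$. All weights equal $1$, so the surrogate is twice the sample variance of the $y_i$ and tends to $2$ almost surely. The population penalty is $0$.

\section{Conclusion}
We proved the MR-GAN generalization theorem by integrating one product over a ball. The same estimate yields an approximate equilibrium, by placing one generator at each point of a good sample. It would be interesting to determine the size of approximate equilibria for the independent penalty when the discriminator need not be constant, and to find conditions under which a rescaled graph surrogate generalizes.

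\appendix
\section*{Supplementary Material}
Suprema and infima over $\V$ below can be restricted to a countable dense subset, so they are measurable. We use the inequality $\log(1+a)\ge a-a^2$ for $|a|<1/2$. It holds because the difference vanishes at $0$ and its derivative $a(1+2a)/(1+a)$ has the sign of $a$.

\section{Proof of Lemma \ref{key}}
\begin{proof}
The hypothesis on $m$ says that $t\epsilon/2\ge p\log(1+8K/\epsilon)+s$. So it suffices to show
\begin{equation}\label{goal}
\E\,e^{t(Z-\epsilon/2)}\le(1+8K/\epsilon)^p .
\end{equation}
Since $Z\le b$, we may assume $\epsilon<2b$. Put $\eta=\epsilon/(4b^2)$ and $r=\epsilon/(8K)$, so that $t=m\eta$ and $\eta b<1/2$.

Extend the family to all $w\in\RR^p$ by $f_w=\inf_{v\in\V}(f_v+K\|w-v\|)$. This agrees with the given family on $\V$ and is $K$-Lipschitz in $w$. Its values lie in the given interval shifted by $K\operatorname{dist}(w,\V)$. Hence $\xi_i(w)=f_w(z_i)-\E f_w(z)$ has mean zero, satisfies $|\xi_i(w)|\le b$, and is $2K$-Lipschitz in $w$. The product
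\[
W(w)=\prod_{i=1}^m\big(1+\eta\,\xi_i(w)\big)
\]
is therefore positive, and $\E W(w)=1$ by independence. If $v\in\V$ and $\|w-v\|\le r$, then
\[
\log W(w)\ \ge\ \eta\sum_{i=1}^m\big(\xi_i(v)-2Kr-\eta b^2\big)
\ =\ t\Big(\frac1m\sum_{i=1}^m\xi_i(v)-\frac\epsilon2\Big).
\]
Let $B_\rho$ be the ball of radius $\rho$ about the origin. Exponentiate, integrate over $w\in v+B_r\subseteq B_{1+r}$, and take the supremum over $v$:
\[
\operatorname{vol}(B_r)\,e^{t(Z-\epsilon/2)}\le\int_{B_{1+r}}W(w)\,dw .
\]
By Fubini's theorem the right side has expectation $\operatorname{vol}(B_{1+r})=(1+1/r)^p\operatorname{vol}(B_r)$. This is \eqref{goal}.
\end{proof}

\section{Proof of Theorem \ref{gen}}
\begin{proof}
We may take $m=\min\{n,n'\}$. The function $k_v$ takes values in $[-2\Delta,\,2\Delta+4\lambda M^2]$ and is $2LL_\phi$-Lipschitz in $v$. So Lemma~\ref{key} applies to any $m$ independent copies of $(x,y)$, with
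\[
f_v=k_v,\qquad b=4(\Delta+\lambda M^2),\qquad K=2LL_\phi,\qquad s=\log(2/\delta).
\]
Each matching $\pi$ of $m$ of the indices $i$ with $m$ of the indices $j$ provides such copies $(x_i,y_j)$. Let $Z_\pi$ be the corresponding supremum. By symmetry, $\hat F(u,v)$ is the average over all $\pi$ of $\frac1m\sum_{(i,j)\in\pi}k_v(x_i,y_j)$. Hence $\hat Z=\sup_v(\hat F(u,v)-F(u,v))$ is at most the average of the $Z_\pi$. By Markov's inequality and convexity of the exponential,
\[
\Pr(\hat Z>\epsilon)\le\E\,e^{t(\hat Z-\epsilon)}\le\max_\pi\E\,e^{t(Z_\pi-\epsilon)}\le\delta/2 .
\]
The same argument for $-k_v$ bounds the other tail.
\end{proof}

With a single matching, the proof also covers the paired average $\frac1m\sum_ik_v(x_i,y_i)$, and then $(x,y)$ may have any joint law.

\section{Proof of Theorem \ref{eq}}
\begin{proof}
In case (a), put $c\equiv0$ and $\sigma=0$. In case (b), put
\[
c(y)=\E_x\|g(y)-g(x)\|^2=\|g(y)-\E g(x)\|^2+\sigma^2,
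\]
so that $c$ is $4ML_\psi$-Lipschitz and $R(u)=\E_h\,c(G_u(h))$. In both cases $\E c(x)=2\sigma^2$, and
\begin{equation}\label{R}
\sigma^2\le R(u)\le c(x_0)+4ML_\psi\,\E_h\|G_u(h)-x_0\|\qquad(u\in\U,\ x_0\in\X).
\end{equation}
In case (a) this follows from \eqref{matched} and $\|g(y)-g(x_0)\|^2\le2ML_\psi\|y-x_0\|$.

Draw $x_1,\dots,x_T\sim\D_{real}$ independently. Apply Lemma~\ref{key} to $f_v=\phi(1-D_v)$, with $b=2\Delta$, $K=LL_\phi$, $s=0$ and accuracy $\epsilon/2$. Jensen's inequality gives $\E Z\le\epsilon/2$. So we can fix an outcome $x_1,\dots,x_T\in\X$ for which
\[
Z+\frac\lambda T\sum_{i=1}^Tc(x_i)\le\frac\epsilon2+2\lambda\sigma^2 .
\]
Choose $u_i$ with $(L_\phi L'+4\lambda ML_\psi)\,\E_h\|G_{u_i}(h)-x_i\|\le\epsilon/2$. Since $f_v$ is $L_\phi L'$-Lipschitz in its input, \eqref{R} gives, for every $v\in\V$,
\begin{align*}
\frac1T\sum_{i=1}^TF(u_i,v)
&\le\E\,\phi(D_v(x))+\frac1T\sum_{i=1}^T\big(f_v(x_i)+\lambda c(x_i)\big)+\frac\epsilon2\\
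&\le\E\big[\phi(D_v(x))+\phi(1-D_v(x))\big]+2\lambda\sigma^2+\epsilon\\
&\le2\phi(1/2)+2\lambda\sigma^2+\epsilon,
\end{align*}
where the last step is concavity of $\phi$. Also $F(u,D)\ge2\phi(1/2)+\lambda\sigma^2$ for every $u$, by \eqref{R}. Both claims follow with $V=2\phi(1/2)+3\lambda\sigma^2/2$.
\end{proof}

\section{Proof of Proposition \ref{stab}}
\begin{proof}
A zero of a $C^1$ vector field is locally exponentially stable if every eigenvalue of the Jacobian there has negative real part \cite{khalil}. The Jacobian of \eqref{flow} is $J=\left(\begin{smallmatrix}-A&-B\\B^\top&-Q\end{smallmatrix}\right)$. Let $(\alpha,\beta)$ be a complex unit eigenvector with eigenvalue $\mu$. The off-diagonal part of $J$ is skew-symmetric, so
\[
\operatorname{Re}\mu=-\alpha^*A\alpha-\beta^*Q\beta\le0 .
\]
Equality would force $A\alpha=0$ and $Q\beta=0$. Under the first hypothesis this gives $\beta=0$. The second block row of the eigenvalue equation then gives $B^\top\alpha=0$, so $\alpha=0$, a contradiction. The second hypothesis is symmetric.
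\end{proof}

\end{document}
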